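# Confidence Amplification without Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by learning problems in which candidate solutions cannot be validated, we determine the sample cost of raising the confidence of an arbitrary learner while leaving its accuracy unchanged. The learner uses $m$ observations and misses an unknown target set with probability at most $\epsilon$. We wish to miss the same set with probability at most $\delta$. If the possible targets have Helly number $h$, we show that for $\epsilon<1/h$ and small $\delta$ the optimal number of observations is of order

$$\frac{\ln(1/\delta)}{L}\Big(m+h+\frac{mh}{L}\Big),\qquad L=\ln\frac1{h\epsilon}.$$

Convex targets in $\mathbb R^d$ correspond to $h=d+1$. When $h$ is small relative to $m$ and $L$ the leading constant is one, so $k$ times as much data turns $\epsilon$ into $\epsilon^{(1-o(1))k}$. The median trick gives about $\epsilon^{k/2}$ on the line, and the Tukey median about $\epsilon^{k/(d+1)}$. Our algorithm, Helly-Bag, also attains the full exponent in Hilbert space, with an arbitrarily small loss of accuracy and no dependence on dimension.

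## 1 Introduction

This paper determines how much data is needed to turn a moderately reliable learner into a highly reliable one of the same accuracy. The question arises in convex learning, described in Section 2, whenever the quality of a solution cannot be estimated well enough to select among several runs.

In a confidence amplification problem we are given a learner that uses $m$ independent observations and fails with probability at most $\epsilon$. We may run it on any parts of a larger sample, and must fail with probability at most $\delta$. If failures could be recognised, we would repeat the learner on fresh data until it succeeded, which requires a sample of about

$$n_0=m\,\frac{\ln(1/\delta)}{\ln(1/\epsilon)}.$$

We ask how close one can come to $n_0$ when failures cannot be recognised.

We give an upper bound and a matching lower bound in terms of the Helly number of the possible target sets. For convex targets in $\mathbb R^d$ and $m\ge\ln(1/\epsilon)$, the benchmark $n_0$ is asymptotically attainable exactly when $d=o(\ln(1/\epsilon))$. Every method that only aggregates runs on disjoint blocks needs a factor of order $d$ more data than $n_0$. To our knowledge, neither the optimal order in $d$ nor the optimal constant for $d=1$ was previously known.

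Most existing methods use disjoint blocks. The median trick (Nemirovski and Yudin, 1983; Jerrum et al., 1986) needs about $2n_0$ observations. Its extension to metric spaces loses a constant factor in accuracy (Hsu and Sabato, 2016). In Hilbert space, the geometric median bound of Minsker (2015) uses about $n_0/\alpha$ observations and multiplies the error by $(1-\alpha)/\sqrt{1-2\alpha}$, for a chosen $\alpha<1/2$. The Tukey median preserves every convex target, at a cost of about $(d+1)n_0$. The iterated Radon points of Kamp et al. (2017) also preserve convex targets, using more data. Selection by validation (Haussler et al., 1991) requires an estimable loss, and the method of Davis et al. (2021) requires a learner that can solve modified objectives.

Overlapping subsamples have been used in narrower settings. Minsker (2023) obtains sharp constants for a scalar mean from the median over all subsample means. Qian et al. (2024) obtain failure probabilities exponentially small in the ratio of sample size to subsample size. They vote when outputs are discrete and evaluate the loss otherwise. Wager et al. (2014) show that a linear classifier's error on Poisson documents is raised to the power $k$ when the documents are $k$ times longer, up to logarithmic factors and a normal approximation error. Our results allow any learner and any distribution, and use no evaluations of the loss.

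Section 2 presents the motivating problem and Section 3 the formal model. Section 4 gives the algorithm, the upper and lower bounds, and two special cases. A discussion follows in Section 5, and the longer proofs are in the appendices.

## 2 Motivating Example - Convex Learning without Validation

### 2.1 Problem Specification

An analyst wishes to minimise a convex risk $F$ on $\mathbb R^d$, which depends on an unknown distribution. A training procedure is available which, from $m$ observations, returns a point with excess risk at most $\rho$ with probability at least $1-\epsilon$. Nothing is known about its output on the remaining event.

The analyst needs the same excess risk with much higher confidence. Averaging several runs is unsafe, since one failed run can move the average arbitrarily far. Comparing runs on held-out data may be impossible, since the losses may be heavy tailed, or $F$ may measure distance to a parameter that is never observed.

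### 2.2 Link to Helly's Theorem

The acceptable outputs form an unknown convex set. Helly's theorem says that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do. It is therefore enough to construct from the data a family of *plausible* sets which is very likely to include the true target, and in which every $d+1$ members intersect.

With $k$ disjoint blocks, one can call a set plausible if it misses fewer than $k/(d+1)$ of the outputs. This is the argument behind the Tukey median. Its weakness is that one unlucky observation can spoil a whole block, so $k/(d+1)$ such observations can defeat it. Overlapping subsamples reveal more, because their failures can be traced to the observations they share. We will call a set plausible when its failures can be explained by assigning a small total weight to individual observations.

## 3 Framework

Observations are drawn independently from an unknown distribution $P$ on a measurable space $\mathcal X$. A *learner* is a measurable map $A:\mathcal X^m\to\Theta$. Randomised learners are included by attaching an independent seed to each observation. The unknown *target* $C$ belongs to a known family $\mathcal C$ of measurable subsets of $\Theta$.

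***Assumption 1** - Base Confidence:* The pair $(P,C)$ satisfies $\mathbb P(A(X_1,\dots,X_m)\notin C)\le\epsilon$.

***Assumption 2** - Helly Number:* The family $\mathcal C$ has finite Helly number $h\ge2$. That is, $h$ is the least integer such that every subfamily with empty intersection contains at most $h$ sets whose intersection is already empty.

An *amplifier* for $A$ is a possibly randomised rule $\hat\theta$, based on $n$ observations, such that

$$\mathbb P(\hat\theta\notin C)\le\delta$$

for every $P$ and every $C\in\mathcal C$ satisfying Assumption 1. It may depend on $A$, $\mathcal C$, $\epsilon$ and $\delta$. We write $n^*$ for the least $n$ such that every learner using $m$ observations, on any space $\mathcal X$, has an amplifier using $n$.

Our amplifiers finish by choosing any point of a non-empty set. However this choice is made, failure is contained in a measurable event of probability at most $\delta$, and we read the guarantee in that sense.

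Under Assumption 2 there are sets $C_1,\dots,C_h\in\mathcal C$ and points $\vartheta_1,\dots,\vartheta_h$ with

$$\bigcap_{j=1}^h C_j=\emptyset,\qquad \vartheta_j\in\bigcap_{l\ne j}C_l. \tag{1}$$

A learner that ignores its data and returns a uniformly random $\vartheta_j$ misses each $C_j$ with probability $1/h$. No rule can do better for all $j$ at once. Amplification to arbitrary confidence therefore requires $\epsilon<1/h$.

## 4 Helly-Bag

We first fix notation, then state the algorithm with its sample bound and the matching lower bound. We then specialise to convex targets and to Hilbert space.

### 4.1 Sample Size Notation

Let $h\ge2$ be an integer, let $0<\delta\le\epsilon<1/h$, and let $\eta\in(0,1]$ be a tolerance. Put

$$L=\ln\frac1{h\epsilon},\qquad D=\ln\frac1\delta,\qquad \gamma=\frac\eta{22},\qquad \psi(s)=e^{-s}-1+s.$$

Note that $D\ge L>0$ and $\psi\ge0$. For the main case, $L\ge\gamma^{-2}$, define

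$$R=\min\Big\{(1-10\gamma)L,\ \frac{\gamma^3L^2}{2h}\Big\},\qquad M=\frac{2hR}{\gamma L},\qquad p=\frac RD,$$

$$n=\Big\lceil\frac1p\Big(\frac m{1-\gamma}+\frac{2M+4}{\gamma^2}\Big)\Big\rceil,\qquad B=\lceil32hn^2e^M\rceil. \tag{2}$$

Then $0<p<1$ and $M\le\min\{2h/\gamma,\ \gamma^2L\}$.

For $w\in\mathbb R^n$ and $S\subseteq\{1,\dots,n\}$, write $w(S)=\sum_{i\in S}w_i$. Call $w$ *admissible* if

$$\sum_{i=1}^n w_i\le D\qquad\text{and}\qquad\sum_{i=1}^n\psi(w_i)\le2D. \tag{3}$$

The numbers $e^{-w_i}$ reweight the observations, much as in empirical likelihood (Owen, 2001).

A list of subsets $S_1,\dots,S_B$ is *covering* if, for all admissible $w^1,\dots,w^h$, at least a fraction $e^{-M}/4$ of its entries $S$ satisfy

$$|S|\ge m\qquad\text{and}\qquad\max_{j\le h}w^j(S)\le(1-\gamma)L. \tag{4}$$

This property does not involve the learner or the data. We show in Appendix A that if each index joins each subset independently with probability $p$, the list is covering with probability at least $1-e^{-hn^2}$.

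### 4.2 General Algorithm Statement and Sample Bounds

---

**Algorithm 1: Helly-Bag**

**Inputs:** Learner $A$, family $\mathcal C$, and parameters $h,\epsilon,\delta,\eta$.

**Subsampling Phase:** Fix a covering list and draw $X_1,\dots,X_n$. For each $b$ with $|S_b|\ge m$, let $\theta_b$ be the output of $A$ on the first $m$ observations indexed by $S_b$.

**Aggregation Phase:** Let $\mathcal F$ be the family of sets $C\subseteq\Theta$ for which some admissible $w$ satisfies

$$\frac1B\sum_{b:\,|S_b|\ge m}\mathbb I\{\theta_b\notin C\}\,e^{-w(S_b)}\le3\epsilon. \tag{5}$$

Return a point that lies in every member of $\mathcal F\cap\mathcal C$.

---

When $L<\gamma^{-2}$, disjoint blocks suffice. In that case Helly-Bag runs $A$ on $k=\lceil hD/\psi(L)\rceil$ disjoint blocks, and $\mathcal F$ consists of the sets that miss fewer than $k/h$ outputs. In both cases, membership of $C$ in $\mathcal F$ depends only on which outputs lie in $C$.

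***Theorem 1:*** For a universal constant $K$, Helly-Bag uses at most

$$\frac DL\Big((1+\eta)m+\frac{K}{\eta^5}\,h\Big(1+\frac mL\Big)\Big) \tag{6}$$

observations, and its family $\mathcal F$ has the following properties.

1. Any $h$ members of $\mathcal F$, not necessarily distinct, have a common point.
2. Every measurable set $C$ satisfying Assumption 1 has $\mathbb P(C\notin\mathcal F)\le\delta$.

Consequently, under Assumption 2 the returned point exists and $n^*$ is at most (6).

*Proof:* The sample bound and the two properties are proved in Appendix A, without Assumption 2. Under that assumption, property 1 gives a point in every member of $\mathcal F\cap\mathcal C$. By property 2 it lies in the target with probability at least $1-\delta$. $\square$

The lower bound applies to all amplifiers, including those that inspect the raw data and the definition of the learner.

***Theorem 2:*** Suppose $\mathcal C$ contains sets satisfying (1), and put $y=12L\min\{1,L\}/h$. There is a learner using $m$ observations for which every amplifier has

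$$n\ge\big(D-(2L+3)\ln h\big)\max\Big\{\frac m{(L+1)(1-e^{-y})},\ \frac1y\Big\}. \tag{7}$$

*Proof:* We construct $h$ distributions such that it is hard to rule out even one of them. The details are in Appendix B.

***Corollary 3:*** Let Assumption 2 hold and let $D\ge(4L+6)\ln h$.

(a) Up to universal constant factors,

$$n^*\asymp\frac DL\Big(m+h+\frac{mh}L\Big).$$

(b) Consider a sequence of problems with $L\to\infty$, $m\ge L$ and $D/(L\ln h)\to\infty$. Then $n^*/n_0\to1$ if and only if $h/L\to0$.

(c) For some learner, any amplifier that sees only its outputs on disjoint blocks needs at least $mhD/(120L)$ observations.

*Proof:* Let $\Gamma$ be the maximum in (7). We have $\Gamma\ge h/(12L)$. Since $1-e^{-y}\le y$ and $(L+1)\min\{1,L\}\le2L$, we also have $\Gamma\ge mh/(24L^2)$. Finally $\Gamma\ge m/(24L)$, by the last bound if $L<1$ and by $\Gamma\ge m/(L+1)$ otherwise. Hence

$$n^*\ge\frac{D\Gamma}2\ge\frac D{120L}\Big(m+h+\frac{mh}L\Big). \tag{8}$$

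Theorem 1 with $\eta=1$ completes (a).

For (b), suppose $h/L\to0$. Then $h/m\to0$ and $L\sim\ln(1/\epsilon)$. Theorem 1 gives $\limsup n^*/n_0\le1+\eta$ for every $\eta$, and (7) gives $\liminf n^*/n_0\ge1$. If instead $h/L\ge c>0$ along a subsequence, then $y\le12/c$ there. As $n_0\le mD/L$, (7) gives $\liminf n^*/n_0\ge(1-e^{-12/c})^{-1}>1$ along that subsequence.

For (c), take the learner of Theorem 2 for one observation, and let it ignore a further $m-1$. Its outputs on $k$ blocks depend on only $k$ observations, so the bound in (8) with $m=1$ applies to $k$. $\square$

For $L\ge1$, overlap therefore saves a factor of order at least $\min\{m,h,L\}$ over every method based on disjoint blocks.

### 4.3 Convex Targets in Finite Dimension

***Proposition 4:*** Let $\mathcal C$ be the family of all convex Borel subsets of $\mathbb R^d$. Then the bounds (6) and (7) on $n^*$, and the conclusions of Corollary 3, hold with $h=d+1$.

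*Proof:* For each convex $C\in\mathcal F$, let $C'\subseteq C$ be the convex hull of the outputs lying in $C$. It contains exactly the same outputs as $C$, so $C'\in\mathcal F$. There are finitely many such hulls, and any $d+1$ of them intersect by Theorem 1. Helly's theorem gives a point in all of them, which we return. It lies in the target whenever the target belongs to $\mathcal F$.

For the lower bound, the facets and opposite vertices of a simplex satisfy (1). The proof of Corollary 3 uses only these two bounds. $\square$

The amplifier does not need to know the loss, the norm or the accuracy level. The same output serves every criterion with convex sublevel sets.

### 4.4 Smooth Strongly Convex Risks in Hilbert Space

For well-conditioned risks, a small loss of accuracy removes the dimension entirely. Say that a function $F$ on a real Hilbert space has *condition number at most $\kappa$* if, for some $\alpha>0$, it is $\alpha$-strongly convex and its gradient is $\kappa\alpha$-Lipschitz.

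***Proposition 5:*** Let $h>\kappa\ge1$ be an integer and let $0<\delta\le\epsilon<1/h$. For every Hilbert-space-valued learner $A$ there is a rule $\hat\theta$, using at most (6) observations, with the following property. For every $P$, every $F$ of condition number at most $\kappa$, and every $\rho\ge0$,

$$\mathbb P\big(F(A)-\min F>\rho\big)\le\epsilon\quad\Longrightarrow\quad\mathbb P\Big(F(\hat\theta)-\min F>\frac\rho{1-\kappa/h}\Big)\le\delta.$$

*Proof:* We combine Theorem 1 with an approximate Helly argument in Appendix C.

Taking $F(\theta)=\|\theta-\theta^*\|^2$ shows that an error radius grows by a factor of at most $\sqrt{h/(h-1)}$. If $m\to\infty$ and $\epsilon\to0$, we may let $h\to\infty$ and $\eta\to0$ slowly. The radius then grows by a factor $1+o(1)$ and the sample size is at most $(1+o(1))n_0$, in any dimension.

## 5 Discussion

We have shown that the Helly number of the targets determines the cost of amplifying confidence at fixed accuracy. When it is small, the inability to recognise failed runs is asymptotically free.

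Returning to Section 2, suppose the training procedure achieves excess risk $\rho\le1$ with failure probability $e^{-d}$ from $O(d/\rho^2)$ observations. Then $L=d-\ln(d+1)$ is of order $d$. Proposition 4 gives the same excess risk at any confidence level from $O((d+\ln(1/\delta))/\rho^2)$ observations. The guarantee from disjoint blocks has the product $d\ln(1/\delta)$ in place of this sum.

The leading constant also has a structural consequence. Consider any model in which each distribution is assigned a target from a family of finite Helly number, such as a test between two arbitrary composite hypotheses. Let $e_n$ be its minimax failure probability with $n$ observations. Then $n^{-1}\ln(1/e_n)$ has a limit in $[0,\infty]$. Indeed, take any positive $c$ below the upper limit, so that $e_m<e^{-cm}$ for infinitely many $m$. For each large such $m$, Theorem 1 with $\epsilon=e^{-cm}$ gives

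$$\liminf_{n\to\infty}\frac1n\ln\frac1{e_n}\ge\frac{L}{(1+\eta)m+K\eta^{-5}h(1+m/L)},\qquad L=cm-\ln h.$$

The right side tends to $c/(1+\eta)$ as $m\to\infty$, and $\eta$ is arbitrary.

Our results concern sample size, and we have not optimised the constants. For fixed $h$ and $\eta$, Helly-Bag makes $O(n^2)$ calls to the learner, but we do not claim that its aggregation phase is efficient in high dimension. We also leave open the exact constant when $h$ and $L$ are comparable, and the optimal order for modest amplification, where $D<(4L+6)\ln h$.

## Appendix A: Proof of Theorem 1

We first treat the case $L\ge\gamma^{-2}$, using two lemmas. The first conditions on the bad event and decomposes the resulting likelihood ratio coordinate by coordinate. This device is related to the entropy proof of the read-$k$ tail bound (Gavinsky et al., 2015).

***Lemma 6:*** For any fixed list of subsets and any measurable $C$ satisfying Assumption 1, $\mathbb P(C\notin\mathcal F)\le\delta$.

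*Proof:* The event $E=\{C\notin\mathcal F\}$ is measurable, since it depends only on the finitely many indicators $\mathbb I\{\theta_b\notin C\}$. Suppose that $\mathbb P(E)>\delta$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Define

$$V_i=\mathbb P(E\mid X_1,\dots,X_i),\qquad Z_i=V_i/V_{i-1},$$

with $Z_i=1$ when $V_{i-1}=0$. Then $Z_i$ depends only on $X_1,\dots,X_i$, and it integrates to one over $X_i$. Under $\mathbb Q$, all the $V_i$ are almost surely positive and $\prod_iZ_i=1/\mathbb P(E)$. The weights $w_i=\ln Z_i$ therefore satisfy

$$\sum_{i=1}^n w_i=\ln\frac1{\mathbb P(E)}\le D\qquad\mathbb Q\text{-almost surely}.$$

Let $f\ge0$ depend only on the observations indexed by a fixed set $S$. Then

$$\mathbb E_{\mathbb Q}\big(fe^{-w(S)}\big)=\mathbb E\Big(\mathbb I_E\,f\prod_{i\notin S}Z_i\Big)\le\mathbb E\Big(f\prod_{i\notin S}Z_i\Big)=\mathbb E f. \tag{9}$$

For the last equality, integrate out $X_n,X_{n-1},\dots,X_1$ in that order. When $i\notin S$, the only remaining factor involving $X_i$ is $Z_i$, which integrates to one. When $i\in S$, the only remaining factor involving $X_i$ is the partially integrated $f$.

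Taking $f=1$ and $S=\{i\}$ in (9) gives $\mathbb E_{\mathbb Q}e^{-w_i}\le1$, and hence $\mathbb E_{\mathbb Q}\sum_i\psi(w_i)\le D$. Taking $f=\mathbb I\{\theta_b\notin C\}$ and $S=S_b$ shows that the left side of (5) has $\mathbb Q$-expectation at most $\epsilon$.

By Markov's inequality, (3) fails with $\mathbb Q$-probability at most $1/2$, and (5) with $\mathbb Q$-probability at most $1/3$. Thus $C\in\mathcal F$ with positive $\mathbb Q$-probability. This contradicts $\mathbb Q(E)=1$. $\square$

The second lemma uses two standard facts. Harris's inequality (Harris, 1960) states that, for a random subset whose elements are included independently, events closed under taking subsets satisfy $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$. Chernoff's bound states that a binomial variable of mean $\mu$ falls below $(1-s)\mu$ with probability at most $e^{-s^2\mu/2}$, for $s\in(0,1)$.

***Lemma 7:*** Let $w^1,\dots,w^h$ be admissible, and let $S$ contain each index independently with probability $p$. Then (4) holds with probability at least $e^{-M}/2$.

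*Proof:* A few weights may be very large, so $w^j(S)$ need not concentrate. We truncate, writing $w^j=v^j+g^j$ with

$$v^j_i=\min\{w^j_i,1\},\qquad g^j_i=\max\{w^j_i-1,0\}.$$

Put $u=\gamma^2L$, so that $u\ge1$ and $M\le u$.

*The excess parts.* Since $0\le g^j_i\le\psi(w^j_i)$, we have $\mathbb Eg^j(S)\le2pD=2R$. Markov's inequality gives

$$\mathbb P\big(g^j(S)\le\mathbb Eg^j(S)+\gamma L\big)\ge\frac{\gamma L}{2R+\gamma L}\ge e^{-2R/(\gamma L)}.$$

These events are closed under taking subsets. By Harris's inequality, all $h$ of them hold with probability at least $e^{-M}$.

*The truncated parts.* Let $\phi(s)=e^s-1-s\ge0$. The ratio $\phi(s)/s^2$ is increasing on $\mathbb R$, and $\psi(s)=\phi(-s)$. So for $s\le1$ we have $\phi(s)\le(e-2)s^2$ and $s^2\le e\,\psi(s)$. As $e(e-2)<2$ and $\psi(v^j_i)\le\psi(w^j_i)$, it follows that

$$\phi(\gamma v^j_i)\le2\gamma^2\psi(w^j_i).$$

For $Y_j=v^j(S)-\mathbb Ev^j(S)$, independence gives

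$$\mathbb Ee^{\gamma Y_j}\le\exp\Big(p\sum_i\phi(\gamma v^j_i)\Big)\le e^{4\gamma^2R}.$$

Since $Y_j$ has mean zero and $R\le L$,

$$\mathbb E\phi(\gamma Y_j)\le e^{4\gamma^2R}-1\le4\gamma^2R\,e^{4u}.$$

We apply Markov's inequality to $\phi(\gamma Y_j)$, using $\phi(8u)\ge e^{8u}/2$ and $2hR\le\gamma^3L^2$. This gives

$$\sum_{j=1}^h\mathbb P(Y_j>8\gamma L)\le8h\gamma^2R\,e^{-4u}\le4\gamma u^2e^{-4u}\le\frac{e^{-u}}4\le\frac{e^{-M}}4.$$

*The size of $S$.* By (2), $(1-\gamma)pn\ge m$ and $\gamma^2pn/2\ge M+2$. Chernoff's bound gives $\mathbb P(|S|<m)\le e^{-M}/4$.

Combining the three estimates, with probability at least $e^{-M}/2$ we have $|S|\ge m$ and, for every $j$,

$$w^j(S)\le\mathbb Ew^j(S)+9\gamma L\le R+9\gamma L\le(1-\gamma)L.\qquad\square$$

*Proof of Theorem 1:*

*Covering lists exist.* The collection of sets $S$ satisfying (4) is determined by $h$ linear threshold functions on $\{0,1\}^n$. Affine hyperplanes induce at most $2\sum_{i=0}^n\binom{N-1}{i}$ dichotomies of $N$ points in $\mathbb R^n$ (Cover, 1965). There are thus at most $2^{n^2+1}\le e^{n^2}$ threshold functions, as $n\ge2$, and at most $e^{hn^2}$ collections to consider.

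Draw $B$ subsets independently as in Lemma 7. By that lemma and Chernoff's bound, a given collection receives fewer than $Be^{-M}/4$ of them with probability at most

$$\exp(-Be^{-M}/16)\le e^{-2hn^2}.$$

A union bound shows that the list is covering with probability at least $1-e^{-hn^2}$.

*The two properties.* Property 2 is Lemma 6. For property 1, take $h$ members of $\mathcal F$, with admissible vectors $w^1,\dots,w^h$ satisfying (5). If they have no common point, each output $\theta_b$ lies outside at least one of them. Sum (5) over the $h$ sets and retain only the subsets satisfying (4). We obtain

$$3e^{-L}=3h\epsilon\ge\tfrac14e^{-M}e^{-(1-\gamma)L},$$

so $\gamma L-M\le\ln12$. However, $\gamma L-M\ge(\gamma-\gamma^2)L\ge1/\gamma-1\ge21$, a contradiction.

*The sample size.* From (2) and the definitions of $R$ and $M$,

$$n\le1+\frac DL\bigg[\Big(\frac1{1-10\gamma}+\frac{2h}{\gamma^3L}\Big)\Big(\frac m{1-\gamma}+\frac4{\gamma^2}\Big)+\frac{4h}{\gamma^3}\bigg].$$

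The leading term in the bracket is at most $m/(1-11\gamma)\le(1+\eta)m$. Every other term is at most a universal multiple of $\gamma^{-5}h(1+m/L)$. Since $D/L\ge1$, this proves (6).

*The case $L<\gamma^{-2}$.* Any $h$ members of $\mathcal F$ together miss fewer than $k$ outputs, so they share an output. This is property 1.

Let $N$ count the outputs outside a set satisfying Assumption 1. Then

$$\mathbb P(N\ge k/h)\le e^{-Lk/h}\,\mathbb Ee^{LN}\le\exp\Big(-\frac{Lk}h+k\epsilon(e^L-1)\Big)=e^{-k\psi(L)/h}\le\delta,$$

which is property 2. Finally, $\psi(L)\ge L^2/(2+L)$ and $hD/L\ge1$, so

$$mk\le\frac{mhD}{L^2}(2+2L)\le(2+2\gamma^{-2})\frac{mhD}{L^2}.$$

This is within (6). $\square$

## Appendix B: Proof of Theorem 2

The construction is a hypothesis exclusion problem. For the error exponents of such problems with fixed distributions, see Mishra et al. (2024). We need a finite-sample bound, and will use the inequality

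$$-\ln\big(1-(1-e^{-a})(1-e^{-b})\big)\le a(1-e^{-b}),\qquad a,b\ge0. \tag{10}$$

It follows from $1-q+qe^{-a}\ge e^{-qa}$ with $q=1-e^{-b}$.

*The learner.* Put

$$x=\frac{L+1}m,\qquad z=L+\min\{L,1\},\qquad\zeta=e^{-z},\qquad\sigma=\frac{h-\zeta}{h-1}.$$

Each observation is either marked or unmarked, and carries a symbol from $\{1,\dots,h\}$. Under $P_j$ it is marked with probability $1-e^{-x}$. An unmarked observation has a uniform symbol. A marked observation has symbol $j$ with probability $\zeta/h$, and each other symbol with probability $\sigma/h$.

The learner reads the symbol $l$ of the first marked observation, or of the first observation if none is marked, and returns $\vartheta_l$. By (1), it misses $C_j$ exactly when $l=j$. Under $P_j$ this has probability

$$\frac1h\Big(1-(1-e^{-L-1})(1-\zeta)\Big).$$

We claim that $(1-e^{-L-1})(1-\zeta)\ge1-e^{-L}$. If $L\ge1$, the product is at least $1-2e^{-L-1}$. If $L<1$, then $1-\zeta=(1-e^{-L})(1+e^{-L})$, and

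$$(1-e^{-L-1})(1+e^{-L})\ge1+e^{-L}(1-2/e)\ge1.$$

The failure probability is therefore at most $e^{-L}/h=\epsilon$, and every pair $(P_j,C_j)$ satisfies Assumption 1.

*The overlap of the distributions.* Any output of an amplifier misses at least one $C_j$. Summing its $h$ guarantees gives

$$h\delta\ge\sum_\omega\min_jP_j^n(\omega),$$

where $\omega$ ranges over all samples of size $n$.

Let $Q$ mark observations with the same probability $1-e^{-x}$, but make all symbols uniform. Let $N$ be the number of marked observations, and $N_j$ the number of these with symbol $j$. The likelihood ratio of $P_j^n$ to $Q^n$ is $\sigma^Ne^{-\ell N_j}$, where $\ell=z+\ln\sigma$. Hence

$$h\delta\ge\mathbb E_Q\big(\sigma^Ne^{-\ell\max_jN_j}\big). \tag{11}$$

Put $s=\min\{1,z\}$. Given $N$, each $N_j$ is binomial with parameters $N$ and $1/h$. Using $e^s-1\le s+s^2$, we have

$$\mathbb E_Q\big(\max_jN_j\mid N\big)\le\frac1s\ln\Big(h\,\mathbb E_Q(e^{sN_1}\mid N)\Big)\le\frac{\ln h}s+\frac{(1+s)N}h.$$

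By Jensen's inequality, the conditional expectation given $N$ of the variable in (11) is at least

$$\exp\Big(-\frac{\ell\ln h}s-\frac Nh\big(z-(h-1)\ln\sigma+s\ell\big)\Big). \tag{12}$$

Since $\ln\sigma\le1-\zeta\le z$, we have $\ell\le2z$, and so $\ell/s\le2L+2$. Bernoulli's inequality gives $\sigma^{h-1}\ge2-\zeta$. Together with (10), this yields

$$z-(h-1)\ln\sigma\le-\ln\big(1-(1-\zeta)^2\big)\le z(1-\zeta)\le zs.$$

The coefficient of $-N$ in (12) is thus at most $3zs/h$. This is at most $y$, because $z\le2L$ and $s\le2\min\{1,L\}$.

*Conclusion.* Averaging over $N$ gives

$$h\delta\ge h^{-(2L+2)}\big(1-(1-e^{-x})(1-e^{-y})\big)^n.$$

We take logarithms and apply (10) with both orders of $x$ and $y$, obtaining

$$n\min\{x(1-e^{-y}),\ y\}\ge D-(2L+3)\ln h.$$

This is (7). $\square$

## Appendix C: Proof of Proposition 5

We use Maurey's sampling argument, in the spirit of the dimension-free Helly theorem of Adiprasito et al. (2020).

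After subtracting the minimum and rescaling, it suffices to consider functions $G$ that have minimum zero, are $1$-strongly convex, and have $\kappa$-Lipschitz gradient. Such functions satisfy $\|\nabla G\|^2\le2\kappa G$.

Construct $\mathcal F$ as in Theorem 1, and put $\lambda=(1-\kappa/h)^{-1}$. We show that there is a point $\hat\theta$ such that

$$G(\hat\theta)\le\lambda\rho\quad\text{for every pair }(G,\rho)\text{ with }\{G\le\rho\}\in\mathcal F. \tag{13}$$

The proposition then follows from property 2 of Theorem 1.

The sets $\{G\le\lambda\rho\}$ are closed, bounded and convex, and hence weakly compact. It is therefore enough to prove (13) for finitely many pairs $(G_j,\rho_j)$. Let $\xi$ minimise $\max_j(G_j-\lambda\rho_j)$, and let $V$ be the minimum value. By the optimality condition, there is a probability vector $\pi$, supported on the indices attaining the maximum at $\xi$, with

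$$\sum_j\pi_j\nabla G_j(\xi)=0.$$

Draw $J_1,\dots,J_h$ independently from $\pi$, and let $\bar G=h^{-1}\sum_lG_{J_l}$. By property 1 of Theorem 1, some point lies in all the sets $\{G_{J_l}\le\rho_{J_l}\}$. Strong convexity of $\bar G$ then gives

$$\frac1h\sum_{l=1}^h\rho_{J_l}\ge\min\bar G\ge\bar G(\xi)-\frac12\|\nabla\bar G(\xi)\|^2.$$

The sampled gradients are independent with mean zero. Taking expectations,

$$\sum_j\pi_j\rho_j\ge\sum_j\pi_jG_j(\xi)-\frac1{2h}\sum_j\pi_j\|\nabla G_j(\xi)\|^2\ge\Big(1-\frac\kappa h\Big)\sum_j\pi_jG_j(\xi).$$

Hence $V=\sum_j\pi_j\big(G_j(\xi)-\lambda\rho_j\big)\le0$, so $\xi$ satisfies all of the finitely many constraints. This proves (13). $\square$
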